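# A short proof that the critical dimension for variance estimation is eight

Claude

*Autonomous unpublished manuscript*

Spokoiny (2002) showed that, for a twice differentiable regression function observed on a $d$-dimensional grid, the error variance can be estimated at the rate $n^{-1/2}$ if $d\le 8$, whereas the best rate is $n^{-4/d}$ if $d>8$. We give a short self-contained proof. The lower bound comes from three models with different error variances in which the data have exactly the same law. This requires no likelihood ratio, limit theorem or moment matching, and it determines the minimax risk of the original statement up to $O(1/n)$. The deviation bound, with its original constants, and the risk bound both follow from one exponential moment.

*Key Words:* variance estimation, nonparametric regression, minimax risk, critical dimension

## 1. INTRODUCTION

Suppose that we observe

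$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

at deterministic points $X_i\in\mathbb R^d$. The function $f$ is unknown and twice differentiable, and the errors are independent $\mathcal N(0,\sigma^2)$. The parameter of interest is $\sigma^2$.

The main result of Spokoiny (2002) has two halves. An estimate built from local linear residuals satisfies an exponential deviation bound and attains the rate $\max\{n^{-1/2},n^{-4/d}\}$ (Theorems 3.1 and 3.2 there). On a grid, no estimate improves on $n^{-4/d}$ over a Sobolev type class (Theorem 3.4 there). We prove all three statements.

Munk et al. (2005) studied difference-based estimates in high dimension. Wang et al. (2008) and Cai et al. (2009) obtained lower bounds over Hölder balls. These classes are smaller, so their results are stronger in that respect, and we do not reprove them. Random designs allow faster rates in high dimension; see Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026).

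The main simplification is in the lower bound. The earlier proofs construct different laws for the data and then have to compare them. Spokoiny uses two Bernoulli mixtures. He expands a log-likelihood, applies the central limit theorem to show that the components are asymptotically singular, and finds the weak limit of the likelihood ratio. The singularity step needs $d>8$. The proofs for Hölder balls construct bounded variables with prescribed moments and estimate a distance between mixtures.

We keep Spokoiny's bump functions with Gaussian heights, and his idea that such a signal looks like noise. We attach one amplitude to each of the three admissible variances, so that the total variance is the same in all three models. The laws of the data then coincide, and the comparison disappears. The same trade between two hypotheses is the starting point of the moment matching proofs; see Shen et al. (2020, Section 2.2). Our observation is that, for Spokoiny's class, the three-point version is already a complete proof. It works in every dimension and identifies the limit of the risk.

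For the deviation bound the method remains the classical exponential Chebyshev inequality, as in Laurent and Massart (2000), Spokoiny (2002; 2024, Lemma B.11) and Bechar (2009). The saving here is in the arrangement. Convexity merges the linear and quadratic terms into one moment bound, which gives both tails and also gives the risk without integrating tail probabilities. Finally, if only the rate is wanted, a dimension count replaces all analysis of the design.

## 2. THE ESTIMATE

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $U_h(x)$ for the closed ball of radius $h$ around $x$. Let $Y$, $\mathbf f$ and $\varepsilon$ be the vectors with entries $Y_i$, $f(X_i)$ and $\varepsilon_i$. Both procedures below have the form

$$\widehat\sigma^2=|AY|^2,\qquad \operatorname{tr}A^\top A=1, \tag{2}$$

with a deterministic matrix $A$.

### 2.1. The local linear fit

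Fix radii $h_i>0$ and put $J_i=\{j:X_j\in U_{h_i}(X_i)\}$. Fit an affine function by least squares to the observations indexed by $J_i$, and call its value at $X_i$ $\widehat f(X_i)$. The residual is linear in the data:

$$\widehat e_i=\widehat f(X_i)-Y_i=\sum_j c_{ij}Y_j .$$

Since affine data are fitted exactly,

$$c_{ij}=0\ \text{ for } j\notin J_i,\qquad \sum_j c_{ij}\,\ell(X_j)=0\ \text{ for every affine }\ell. \tag{3}$$

Put $s_i^2=\sum_jc_{ij}^2$. For a set $I$ of $M\ge1$ indices with $s_i>0$, define

$$\widehat\sigma^2=\frac1M\sum_{i\in I}\frac{\widehat e_i^{\,2}}{s_i^2}. \tag{4}$$

This is (2) with $A_{ij}=c_{ij}/(s_i\sqrt M)$.

Spokoiny's estimate is the case $M=n$ with the smallest radii that make the fits nonsingular. His global bandwidth version is also of the form (4). The restriction $s_i>0$ is needed for these estimates to be defined, because a fit through exactly $d+1$ affinely independent points has no residual.

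### 2.2. Procedure with disjoint cells

Let the design lie in $[0,1]^d$ and let $n\ge 2d+2$. Partition the cube into $k^d$ equal subcubes, where $k=\lfloor(n/(2d+2))^{1/d}\rfloor$. Let $V\subset\mathbb R^n$ consist of the vectors $(g(X_i))_{i\le n}$ with $g$ affine on each subcube. Let $\Pi$ be the orthogonal projector onto $V^\perp$ and $\nu$ its rank. Define

$$\widehat\sigma^2=|\Pi Y|^2/\nu. \tag{5}$$

This is (2) with $A=\Pi/\sqrt\nu$. Estimating the variance by projecting out a space of dimension about $n/2$ is a known device; see Baraud (2000). The cellwise affine version is a numerical benchmark in Dobriban et al. (2026).

## 3. PROPERTIES

For an estimate (2), put $B=A^\top A$ and $S^2=2\operatorname{tr}B^2$. The local smoothness of $f$ is measured by

$$L_i=\tfrac12\sup_{x\in U_{h_i}(X_i)}\|f''(x)\|.$$

**THEOREM 3.1.** *Let $\widehat\sigma^2$ have the form (2) and let $\Delta\ge|A\mathbf f|$. Then, for all $\gamma\ge0$,*

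$$\boldsymbol P\Big(|\widehat\sigma^2-\sigma^2|>\Delta^2+\gamma\sigma\Delta\sqrt{2\|B\|}+\gamma\sigma^2S\Big)\le 2e^{-\gamma^2/4}+e^{-\gamma S/(6\|B\|)}. \tag{6}$$

*For the estimate (4) one may take*

$$\Delta^2=\frac1M\sum_{i\in I}L_i^2h_i^4s_i^{-2}\Big(\sum_{j\ne i}|c_{ij}|\Big)^2. \tag{7}$$

*Remark 3.1.* In the notation of Spokoiny (2002), $S/\|B\|=\sqrt n/C_B$. Thus (6) gives for both tails together the bound stated there for each tail. We have restored a minus sign in the last exponent and an absolute value in the definition of $L_i$. Both are used in the original proof.

### 3.1. The rate of estimation

Put $\rho_n=\max\{n^{-1/2},n^{-4/d}\}$. This equals $n^{-1/2}$ for $d\le8$ and $n^{-4/d}$ otherwise.

**THEOREM 3.2.** *In the setting of Theorem 3.1, assume that*

$$\Delta\le D\sigma n^{-2/d},\qquad S^2\le 2N^*/n.$$

*Let $w$ be even, continuously differentiable and nondecreasing on $[0,\infty)$, with $w(0)=0$. Assume that $C_\alpha=\int_0^\infty w'(x)e^{-\alpha x}\,dx$ is finite for all $\alpha>0$. Then*

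$$\boldsymbol E\,w\Big(\frac{\widehat\sigma^2-\sigma^2}{\sigma^2\rho_n}\Big)\le 4C_{1/(3K)},\qquad K=D^2+2\sqrt{2N^*}.$$

The condition on $\Delta$ is written in its scale invariant form. The original prints $D\sigma^2$ in place of $D\sigma$, which amounts to replacing $D$ by $D\sigma$.

We check the assumptions in two cases. The *equispaced design* is the grid $\{h,2h,\dots,1\}^d$, where $h=n^{-1/d}$ and $1/h$ is an integer. For this design define

$$\mathcal F_n(2,L)=\Big\{f:\ \frac1n\sum_{i=1}^n\sup_{x\in U_h(X_i)}\|f''(x)\|^2\le L^2\Big\}.$$

**LEMMA 3.1.** *Take the equispaced design with $1/h\ge3$. Let $h_i=h$, and let $I$ index all points except the $2^d$ corners. Then (4) is well defined and, for $f\in\mathcal F_n(2,L)$,*

$$\Delta^2\le\tfrac32\,dL^2n^{-4/d},\qquad S^2\le 6(2d+1)^2/n.$$

**LEMMA 3.2.** *Take any design in $[0,1]^d$ with $n\ge2d+2$, and let $\|f''\|\le2L$ on the cube. Then the estimate (5) satisfies*

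$$|A\mathbf f|\le 23\,dLn^{-2/d},\qquad S^2\le4/n.$$

In particular, the rate $\rho_n$ is attained for every realization of a random design in the cube, with no condition on its distribution.

### 3.2. Rate optimality

Take the equispaced design and $\Sigma_n=\{1,\,1+n^{-4/d},\,1+2n^{-4/d}\}$. For a measurable loss with $0\le w\le\overline w<\infty$, consider the minimax risk

$$R_n=\inf_{\widetilde\sigma^2}\ \sup_{f\in\mathcal F_n(2,L)}\ \max_{\sigma^2\in\Sigma_n}\boldsymbol E_{f,\sigma^2}\,w\big(n^{4/d}(\widetilde\sigma^2-\sigma^2)\big),$$

where $\widetilde\sigma^2$ ranges over all real measurable functions of $Y$. We compare it with the risk of guessing a point of $\{0,1,2\}$ without any data:

$$r=\inf_T\ \max_{j=0,1,2}\boldsymbol E\,w(T-j),$$

where $T$ ranges over all real random variables.

**THEOREM 3.3.** *For every $d\ge1$ there is $L_0$ such that, for $L\ge L_0$,*

$$r-2\overline w/n\le R_n\le r.$$

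*Moreover, $w_*/3\le r\le w_*$, where $w_*=\inf_t\max_{j=0,1,2}w(t-j)$. Hence $\lim_n R_n=r$, and this limit is positive if and only if $w_*>0$.*

*Remark 3.2.* If $w$ is even and nondecreasing on $[0,\infty)$, then $w_*=w(1)$. The nondegeneracy condition $w_*>0$ is implicit in Theorem 3.4 of Spokoiny (2002), and the theorem above shows that it is necessary.

With $w(x)=\mathbf 1(|x|\ge1)$, the theorem says that in the worst case every estimate errs by at least $n^{-4/d}$ with probability at least $1/3-2/n$. For $d>8$ the rate $n^{-1/2}$ is therefore unattainable, and the estimate of Lemma 3.1 is rate optimal over $\mathcal F_n(2,L)$.

## 4. PROOFS

### 4.1. Proof of Theorem 3.1

We may assume $\Delta<\infty$. Put $b=A\mathbf f$, $p=\sigma\Delta\sqrt{2\|B\|}$ and $q=\sigma^2S$, and define $Z$ by

$$\widehat\sigma^2-\sigma^2=|b|^2+(p+q)Z. \tag{8}$$

Lemma 4.1 below gives $\boldsymbol Ee^{tZ}\le e^{t^2}$ for all real $t\le t_0=S/(3\|B\|)$. Markov's inequality with $t=-\gamma/2$ yields $\boldsymbol P(Z<-\gamma)\le e^{-\gamma^2/4}$. With $t=\min\{\gamma/2,t_0\}$ it yields

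$$\boldsymbol P(Z>\gamma)\le e^{t^2-t\gamma}\le e^{-t\gamma/2}\le e^{-\gamma^2/4}+e^{-\gamma t_0/2}.$$

Since $|b|\le\Delta$, this proves (6).

To justify (7), let $\ell_i$ be the first order Taylor polynomial of $f$ at $X_i$. The difference $f-\ell_i$ vanishes at $X_i$ and is bounded in modulus by $L_ih_i^2$ on $U_{h_i}(X_i)$. By (3),

$$\Big|\sum_jc_{ij}f(X_j)\Big|=\Big|\sum_{j\ne i}c_{ij}(f-\ell_i)(X_j)\Big|\le L_ih_i^2\sum_{j\ne i}|c_{ij}|.$$

Square, divide by $Ms_i^2$ and sum over $i\in I$. ∎

### 4.2. Proof of Theorem 3.2

Since $\|B\|\le S$, we have $t_0\ge1/3$, and so

$$\boldsymbol Ee^{|Z|/3}\le\boldsymbol Ee^{Z/3}+\boldsymbol Ee^{-Z/3}\le2e^{1/9}.$$

Also $p\le\Delta^2+\sigma^2S$. Thus (8) gives

$$|\widehat\sigma^2-\sigma^2|\le(\Delta^2+2\sigma^2S)(1+|Z|)\le K\sigma^2\rho_n(1+|Z|).$$

Finally, $w(x)=\int_0^{|x|}w'(u)\,du\le C_\alpha e^{\alpha|x|}$. With $\alpha=1/(3K)$, the risk is at most $C_\alpha\boldsymbol Ee^{(1+|Z|)/3}\le 2e^{4/9}C_\alpha\le4C_\alpha$. ∎

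### 4.3. Proof of Lemmas 3.1 and 3.2

*Equispaced design.* The vector $(-c_{ij})_{j\in J_i}$ is the residual of the indicator of $X_i$ after projection onto the affine functions. If $X_i$ is not a corner, it is the midpoint of two of its neighbours. Its indicator is then not affine, so $s_i>0$.

We have $M=n-2^d\ge n/3$ and $\#J_i\le2d+1$. The Cauchy–Schwarz inequality gives $(\sum_{j\ne i}|c_{ij}|)^2\le2ds_i^2$, and the definition of the class gives $\sum_iL_i^2\le nL^2/4$. Inserting these in (7) proves the bound on $\Delta$.

Each row of $A$ has squared length $1/M$, and its support meets the supports of at most $(2d+1)^2$ rows. Hence $AA^\top$ has at most $(2d+1)^2M$ nonzero entries, each of modulus at most $1/M$. Therefore $S^2=2\operatorname{tr}(AA^\top)^2\le2(2d+1)^2/M$. ∎

*Arbitrary design.* Since $\dim V\le(d+1)k^d\le n/2$, we have $\nu\ge n/2$ and $S^2=2/\nu\le4/n$. Since $2d+2\le4^d$, we have $k\ge n^{1/d}/8$.

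On each subcube let $g$ be the first order Taylor polynomial of $f$ at its centre. Then $|f-g|\le dL/(4k^2)\le16\,dLn^{-2/d}$. As $\Pi$ annihilates $(g(X_i))_{i\le n}$,

$$|A\mathbf f|\le\sqrt{n/\nu}\ \max_i|f(X_i)-g(X_i)|\le23\,dLn^{-2/d}.\qquad ∎$$

### 4.4. Proof of Theorem 3.3

*The prior.* Fix a smooth function $\phi$ with $\phi(0)=1$ and $\phi(x)=0$ for $|x|\ge1/3$. Put $C_\phi=\sup\|\phi''\|$ and $L_0=2C_\phi\sqrt{2d+1}$. For a standard normal vector $\xi\in\mathbb R^n$, independent of the errors, define

$$f_j(x)=\sqrt{2-j}\;h^2\sum_{k=1}^n\xi_k\,\phi\Big(\frac{x-X_k}{h}\Big),\qquad \sigma_j^2=1+jh^4,\qquad j=0,1,2.$$

The bumps have disjoint supports. On the $k$th support, $\|f_j''\|^2\le2C_\phi^2\xi_k^2$. This support meets at most $2d+1$ of the balls $U_h(X_i)$, because $4/3<\sqrt2$. Hence

$$\sum_i\sup_{U_h(X_i)}\|f_j''\|^2\le2(2d+1)C_\phi^2|\xi|^2.$$

So $f_j\in\mathcal F_n(2,L)$ unless $|\xi|^2>2n$. By Chebyshev's inequality, that event has probability at most $2/n$.

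*The lower bound.* Generate the data from (1) with $(f,\sigma^2)=(f_j,\sigma_j^2)$. Then $Y_i=\sqrt{2-j}\,h^2\xi_i+\varepsilon_i$. These are independent centred normal variables of variance

$$(2-j)h^4+(1+jh^4)=1+2h^4,$$

whatever the value of $j$. For any estimate $\widetilde\sigma^2$, the variable $T=(\widetilde\sigma^2-1)/h^4$ therefore has the same law in all three models. Its loss in model $j$ is $w(T-j)$.

Let $R$ be the maximal risk of $\widetilde\sigma^2$ over $\mathcal F_n(2,L)\times\Sigma_n$. Conditioning on $\xi$ in model $j$ gives

$$\boldsymbol E\,w(T-j)\le R+2\overline w/n,\qquad j=0,1,2.$$

The largest of the three left-hand sides is at least $r$. Thus $R_n\ge r-2\overline w/n$.

For every $T$ we have $\max_j\boldsymbol Ew(T-j)\ge\frac13\boldsymbol E\sum_jw(T-j)\ge w_*/3$, so $r\ge w_*/3$. Taking $T$ constant gives $r\le w_*$.

*The value of the limit.* It remains to show $R_n\le r$, which is needed only for the existence of the limit. Given $T$, the randomized estimate $1+h^4T$ ignores the data and has maximal risk $\max_j\boldsymbol Ew(T-j)$.

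The randomization can be taken from $Y_1$ by Poincaré's roulette argument (Feller, 1971), as follows. Let $\varphi$ be the density of $Y_1$ under any $(f,\sigma^2)$ with $\sigma\ge1$. The fractional part $\{NY_1\}$ has density $N^{-1}\sum_{l\in\mathbb Z}\varphi((u+l)/N)$ on $(0,1)$. This Riemann sum differs from $1$ by at most $N^{-1}\int|\varphi'|\le1/N$. If $G$ is the quantile function of $T$, the estimate $1+h^4G(\{NY_1\})$ thus has maximal risk at most $\max_j\boldsymbol Ew(T-j)+\overline w/N$. Take the infimum over $N$ and $T$. ∎

### 4.5. An exponential moment for Gaussian quadratic forms

**LEMMA 4.1.** *The variable $Z$ in (8) satisfies $\boldsymbol Ee^{tZ}\le e^{t^2}$ for all real $t\le S/(3\|B\|)$.*

*Proof.* Expanding $|b+A\varepsilon|^2$ and using $\operatorname{tr}B=1$, we get

$$Z=\frac{pZ_1+qZ_2}{p+q},\qquad Z_1=\frac{2b^\top A\varepsilon}{p},\qquad Z_2=\frac{\varepsilon^\top B\varepsilon-\sigma^2\operatorname{tr}B}{q}.$$

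If $p=0$, then $b=0$ and we set $Z_1=0$. By convexity of the exponential, it suffices to prove the bound for $Z_1$ and for $Z_2$.

The variable $Z_1$ is centred normal, with variance at most $2$ because $4\sigma^2|A^\top b|^2\le2p^2$. Hence $\boldsymbol Ee^{tZ_1}\le e^{t^2}$.

Next, $Z_2=S^{-1}\sum_k\lambda_k(\zeta_k^2-1)$, where the $\lambda_k\in[0,\|B\|]$ are the eigenvalues of $B$ and the $\zeta_k$ are independent standard normal. With $u_k=2t\lambda_k/S\le2/3$,

$$\log\boldsymbol Ee^{tZ_2}=\tfrac12\sum_k\big(-u_k-\log(1-u_k)\big)\le\tfrac12\sum_ku_k^2=t^2.$$

Here, as in Spokoiny (2002), we used $u+u^2+\log(1-u)\ge0$ for $u\le2/3$. This function has derivative $u(1-2u)/(1-u)$, so its minimum is attained at $0$ or at $2/3$. Its values there are $0$ and $10/9-\log3>0$. ∎

*Remark 4.1.* The rate does not depend on normality. Suppose the errors are independent and centred, with variance $\sigma^2$ and $\operatorname{Var}\varepsilon_i^2\le\kappa\sigma^4$. Expanding the squares gives $\boldsymbol EZ_1^2\le2$ and $\boldsymbol EZ_2^2\le\max\{1,\kappa/2\}$. The inequality $|\widehat\sigma^2-\sigma^2|\le K\sigma^2\rho_n(1+|Z|)$ of Section 4.2 then gives the rate $\rho_n$ in mean square. We do not treat the finer non-Gaussian tail bound given as an extension in Spokoiny (2002, Theorem 3.3).
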